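\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Gradient directions of a fixed batch: sharp worst-case size bounds
for linear and logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples a fixed batch with nonnegative weights needs for its
gradient to stay within a given angle of the full gradient at every parameter
value. For least squares with Hessian eigenvalues
$\lambda_1\geq\dots\geq\lambda_n>0$ and angle $\arcsin\alpha$, the worst case
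over datasets is, up to absolute constant factors, the number of pairs $(i,j)$
with $\lambda_i/\lambda_j\geq\alpha^2\min\{i,n+1-j\}$. In particular, a merely
acute angle costs $\Theta(\min\{n^2,n\kappa\})$ samples in the worst case at
condition number $\kappa$, and $\Theta(n^{3/2})$ when $\lambda_i=1/i$, although
$O(n)$ samples always preserve the loss within a constant factor. For
unregularized logistic regression, we show that the cosine which Vasin's
features consistency condition guarantees for one sample cannot be improved, in
the worst case, by any batch short of the whole dataset.
\end{abstract}

\section{Introduction}

Our subject is the finite-sum problem
\begin{equation}\label{sum}
 \min_{\theta\in\R^n} f(\theta),\qquad f(\theta)=\frac1m\sum_{k=1}^m f_k(\theta).
\end{equation}
A \emph{batch} is a vector $w\in\R^m$ of nonnegative weights that do not depend
on $\theta$. Its size $|w|$ is the number of nonzero weights, and its gradient is
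\[
 \tg f(\theta)=\frac1m\sum_{k=1}^m w_k\nabla f_k(\theta).
\]
Every outcome of uniform or fixed importance sampling is a batch in this sense.
Vasin~\cite{vasin} studies two requirements on $\tg f$. One is relative error:
\begin{equation}\label{rel}
 (\forall\theta):\quad
 \|\tg f(\theta)-\nabla f(\theta)\|_2\leq\alpha\|\nabla f(\theta)\|_2 .
\end{equation}
The other is the angle condition: whenever $\nabla f(\theta)\neq0$,
\begin{equation}\label{angle}
 \langle\tg f(\theta),\nabla f(\theta)\rangle>0
 \quad\text{and}\quad
 \langle\tg f(\theta),\nabla f(\theta)\rangle
 \geq\gamma\|\tg f(\theta)\|_2\|\nabla f(\theta)\|_2 .
\end{equation}
The strict inequality excludes a vanishing estimate, which \cite{vasin} does by
a separate growth condition. It also lets us include $\gamma=0$, where
\eqref{angle} asks only for an acute angle. For $\alpha<1$,
condition~\eqref{rel} implies \eqref{angle} with $\gamma=\sqrt{1-\alpha^2}$.

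Section~7 of \cite{vasin} proposes conditions on a dataset under which a single
sample should satisfy \eqref{angle}, for logistic regression and for linear
systems. We determine how far results of this kind can go. The main case is
least squares:
\begin{equation}\label{ls}
 f_k(\theta)=\frac12\bigl(\langle x_k,\theta\rangle-y_k\bigr)^2,\qquad
 S=\frac1m\sum_{k=1}^m x_kx_k^T\succ0 .
\end{equation}
Let $\lambda=(\lambda_1\geq\dots\geq\lambda_n)$ be the spectrum of $S$ and let
$\alpha\in(0,1]$. Define $B(\lambda,\alpha)$ as the least $B$ such that every
dataset with spectrum $\lambda$, with any $m$ and any labels, has a batch of size
at most $B$ satisfying \eqref{angle} with $\gamma=\sqrt{1-\alpha^2}$. Put
\begin{equation}\label{H}
 Z=\Bigl\{(i,j):\ \frac{\lambda_i}{\lambda_j}\geq\alpha^2\min\{i,\,n+1-j\}\Bigr\},
 \qquad H(\lambda,\alpha)=|Z|.
\end{equation}
In Sections~\ref{s:lower} and~\ref{s:upper} we prove that
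\begin{equation}\label{main}
 B(\lambda,\alpha)\asymp H(\lambda,\alpha)
\end{equation}
for every $n$, $\lambda$ and $\alpha\in(0,1]$. Here $\asymp$ hides absolute
constants, which we do not optimize. For $\alpha<1$ the same holds with
\eqref{rel} in place of \eqref{angle}. Section~\ref{s:examples} evaluates two
cases:
\[
 \max_{\lambda_1/\lambda_n\leq\kappa}B(\lambda,\alpha)
 \asymp\min\Bigl\{n^2,\frac{n\kappa}{\alpha^2}\Bigr\},
 \qquad
 B\bigl((i^{-p})_{i\leq n},\alpha\bigr)
 \asymp\min\Bigl\{n^2,\ n^{\frac{2p+1}{p+1}}\alpha^{-\frac2{p+1}}\Bigr\}.
\]

Section~\ref{s:data} returns to the dataset conditions of \cite{vasin}. The
constant in its logistic regression theorems is optimal, even for batches that
omit just one sample. Its Theorem~7.3 on linear systems does not hold, and
overdetermined systems that meet its row condition can require batches of size
$\Omega(n^2)$.

The lower bounds concern one batch that serves all $\theta$. If the batch may
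depend on $\theta$, then $n$ samples reproduce $\nabla f(\theta)$ exactly, by
Carath\'eodory's theorem.

\section{Ideas behind the results}

This section is informal. After whitening the data, a batch makes a symmetric
error $E$ in the identity matrix. Preserving the loss requires $E$ to be small.
Preserving the gradient requires $S^{1/2}ES^{-1/2}$ to be small, and in the
eigenbasis this multiplies $E_{ij}$ by $\sqrt{\lambda_i/\lambda_j}$. A
displacement along a flat direction has a small true gradient, so even a weak
spurious correlation with a steep direction turns the estimate around.

An entry can be paid for in two ways. Making it exactly zero is one linear
equation on $w$ and costs about one sample, however large its multiplier.
Alternatively, many entries can be made small together, at a price set by the
largest multiplier. In column $j$, cancelling the first $r$ entries and
approximating the others should cost
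\[
 r+\frac{\lambda_{r+1}}{\alpha^2\lambda_j}
\]
samples. The two terms balance near the last $r$ with
$\lambda_r\geq\alpha^2r\lambda_j$. Summing over the columns, and likewise over
the rows, gives \eqref{H}.

For the upper bound we must show that these costs add across all scales of the
spectrum, with no logarithmic loss. For the lower bound, the difficulty is that
an acute angle allows very unequal weights. We therefore construct a few
parameter vectors on which \emph{each} selected sample, on average, fails to
correlate positively with the full gradient. No reweighting can repair that.

\section{Motivation and earlier bounds}

Convergence theory for \eqref{rel} usually takes the oracle as given, as in
\cite{minmax,vg,potential}. Choosing a weighted subset whose gradient is accurate
for all parameters is proposed in \cite{craig}, with additive error. Other work
on data selection for least squares, such as \cite{zhang}, measures the risk of
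the fitted model.

The closest results come from matrix sparsification. Batson, Spielman and
Srivastava~\cite{bss} preserve a quadratic form within a factor
$1\pm\varepsilon$ using $O(n/\varepsilon^2)$ samples. For consistent systems,
taking $\varepsilon=\alpha/\sqrt\kappa$ with $\kappa=\lambda_1/\lambda_n$ gives
\eqref{rel} with $O(n\kappa/\alpha^2)$ samples. The stable rank version of Cohen,
Nelson and Woodruff~\cite{cnw} improves this to
$O\bigl((\lambda_1\tr S^{-1}+\lambda_n^{-1}\tr S)/\alpha^2\bigr)$.
Carath\'eodory's theorem gives exact batches of size $O(n^2)$, see \cite{mjf}.
Lower bounds for sparsifiers \cite{bss,st} are of order $n/\alpha^2$ for large
$n$ and do not involve the spectrum.

For $\lambda_i=1/i$ and fixed $\alpha$, these results leave the whole range from
$n$ to $n^2$ open, and \eqref{main} gives $n^{3/2}$. We know of no earlier
superlinear lower bound for least squares at a fixed angle.

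\section{Batch gradients in least squares}

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius
norm. We work in a basis where $S=\operatorname{diag}(\lambda)$ and set
\[
 z_k=m^{-1/2}S^{-1/2}x_k,\qquad M=\sum_kw_kz_kz_k^T,\qquad E=M-I .
\]
Then $\sum_kz_kz_k^T=I$. Conversely, any vectors $z_k$ with this property define
a dataset with Hessian $S$. Let $\theta^*$ minimize $f$. If $\tg f(\theta^*)=0$,
which is automatic for zero labels, then
\begin{equation}\label{linear}
 \tg f(\theta)=S^{1/2}MS^{-1/2}\,\nabla f(\theta).
\end{equation}
Call $w$ \emph{$\alpha$-accurate} if $\|S^{1/2}ES^{-1/2}\|$ is at most $\alpha$
and less than $1$. By transposition, this property is unchanged when $S$ is
replaced by $S^{-1}$ and the $z_k$ are kept. It implies
$\langle S^{1/2}MS^{-1/2}g,g\rangle>0$ for $g\neq0$. With $g=S^{1/2}\zeta$ this reads
\begin{equation}\label{acute}
 \sum_kw_k\langle z_k,\zeta\rangle\langle z_k,S\zeta\rangle>0
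 \qquad(\zeta\neq0).
\end{equation}
In particular $M$ is invertible and $|w|\geq n$.

Under \eqref{linear}, the two noise models agree up to scaling. This is the
min-max theorem of Gustafson and of Asplund and Pt\'ak \cite{gus,ap}; we include
the short proof.

\begin{lemma}\label{l:scale}
Suppose that \eqref{linear} holds and that $w$ satisfies \eqref{angle} with
$\gamma=\sqrt{1-\alpha^2}$, where $\alpha\in(0,1]$. Then $tw$ is
$\alpha$-accurate for some $t>0$.
\end{lemma}

\begin{proof}
Let $T=S^{1/2}MS^{-1/2}\neq0$, and let $t$ minimize $\|tT-I\|$ over $\R$. The unit
vectors $g$ attaining this norm form the unit sphere of a subspace. The
derivative of $\|tTg-g\|_2^2$ in $t$ is a quadratic form in $g$. If it had no
zero on that sphere, it would have constant sign there, and by Danskin's theorem
a small change of $t$ would decrease the norm. So it vanishes at some such $g$.
Then $t=\langle Tg,g\rangle/\|Tg\|_2^2>0$, and
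\[
 \|tT-I\|^2=1-\frac{\langle Tg,g\rangle^2}{\|Tg\|_2^2}
\]
is at most $\alpha^2$ and less than $1$.
\end{proof}

We will use the column and row counts
\[
 h_j=\#\{i:\lambda_i\geq\alpha^2i\lambda_j\},\qquad
 h_i'=\#\{j:\lambda_i\geq\alpha^2(n+1-j)\lambda_j\}.
\]
All of them are at least $1$. The set counted by $h_j$ is $\{1,\dots,h_j\}$, and
$h_1\leq\dots\leq h_n$. Since $Z$ is the union of the two families of pairs,
\begin{equation}\label{counts}
 n\leq\max\Bigl\{\sum_jh_j,\sum_ih_i'\Bigr\}\leq H\leq\sum_jh_j+\sum_ih_i' .
\end{equation}
Replacing $S$ by $S^{-1}$ and reversing the coordinates exchanges the two sums
and preserves $H$.

\section{Lower bound}\label{s:lower}

The hard dataset is made of blocks. Take disjoint sets of coordinates $\cI,\cJ$
of sizes $r,q$. For $d\geq1$ put
\[
 F_d=\Bigl(I+\frac{\one\one^T}{d}\Bigr)^{-1/2}
    =I-\Bigl(1-\frac1{\sqrt2}\Bigr)\frac{\one\one^T}{d},
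 \qquad
 F_d^{-1}=I+(\sqrt2-1)\frac{\one\one^T}{d}.
\]
Then $\|F_d\|\leq1$ and $\|F_d^{-1}\|=\sqrt2$. The product of the $\ell_1$
operator norms of $F_d$ and $F_d^{-1}$ is at most $(2-2^{-1/2})\sqrt2<2$.

The \emph{block on $(\cI,\cJ)$} consists of $rq+1$ vectors in
$\R^{\cI}\times\R^{\cJ}$, extended by zero:
\[
 z_k=c_k\bigl(\sqrt r\,F_ru_k,\ \sqrt q\,F_qv_k\bigr),\qquad
 (u_k,v_k,c_k)=
 \begin{cases}
  \bigl(e_i,\ e_j,\ (rq)^{-1/2}\bigr), & k=(i,j)\in\cI\times\cJ,\\
  \bigl(\one/r,\ -\one/q,\ 1\bigr), & k=0 .
 \end{cases}
\]
Note that $\|u_k\|_1=\|v_k\|_1=1$. In $\sum_kz_kz_k^T$, the $\cI\cI$ part is
$F_r(I+\one\one^T/r)F_r=I$, and likewise for $\cJ\cJ$. In the $\cI\cJ$ part, the
sample $k=0$ cancels all the others. So the sum is the identity on
$\R^{\cI\cup\cJ}$.

\begin{lemma}\label{l:block}
Let the whitened dataset contain the block on $(\cI,\cJ)$, and let all its other
vectors vanish on $\cI\cup\cJ$. Let $\alpha\in(0,1]$ and
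\[
 \min_{i\in\cI}\lambda_i\geq900\,\alpha^2r\max_{j\in\cJ}\lambda_j .
\]
Then every $\alpha$-accurate batch contains more than $rq/2$ samples of the block.
\end{lemma}

\begin{proof}
Accuracy is unchanged when $S$ is multiplied by a positive number. So we may
assume that the diagonal submatrices of $S$ satisfy
\[
 S_{\cI}\succeq KI,\qquad S_{\cJ}\preceq K^{-1}I,\qquad K\geq30\alpha\sqrt r .
\]
Suppose that the batch contains at most $rq/2$ samples of the block. Define
$Y\in\R^{\cI\times\cJ}$ by $Y_{ij}=1/(3\sqrt r)$ if sample $(i,j)$ is selected,
and $Y_{ij}=-1/\sqrt r$ otherwise. The mean entry of $Y$ is at most
$-1/(3\sqrt r)$. Hence every selected sample $k$ of the block, including $k=0$
if it is selected, satisfies
\begin{equation}\label{margin}
 u_k^TYv_k\geq\frac1{3\sqrt r}.
\end{equation}
The columns of $Y$ have Euclidean norm at most $1$. So
$\|Yv\|_2\leq\|v\|_1$ for all $v$, and $\|Y\|_F\leq\sqrt q$.

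\emph{Case $\alpha\geq1/2$.} Here $K\geq15\sqrt r$. For $l\in\cI$ take the
nonzero test vector
\[
 \zeta^l=\bigl(r^{-1/2}S_{\cI}^{-1}F_r^{-1}e_l,\ -q^{-1/2}F_q^{-1}Y^Te_l\bigr).
\]
Put $A=F_r^{-1}S_{\cI}^{-1}F_r$ and $A'=F_q^{-1}S_{\cJ}F_q$. Both have $\ell_1$
operator norm at most $2/K$. For a sample $k$ of the block,
\[
 \langle z_k,\zeta^l\rangle=c_k(Au_k-Yv_k)_l,\qquad
 \langle z_k,S\zeta^l\rangle=c_k(u_k-YA'v_k)_l .
\]
The vectors $u_k$ and $Yv_k$ have Euclidean norm at most $1$, while $Au_k$ and
$YA'v_k$ have Euclidean norm at most $2/K$. For selected $k$,
inequality~\eqref{margin} therefore gives
\[
 c_k^{-2}\sum_{l\in\cI}\langle z_k,\zeta^l\rangle\langle z_k,S\zeta^l\rangle
 =\langle Au_k-Yv_k,\ u_k-YA'v_k\rangle
 \leq-\frac1{3\sqrt r}+\frac4K+\frac4{K^2}<0 .
\]
Samples outside the block contribute zero. Multiplying by $w_kc_k^2$ and summing
over $k$, we see that \eqref{acute} fails for some $\zeta^l$.

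\emph{Case $\alpha<1/2$.} Let $\Omega=\sum_kw_kc_k^2$, summed over the block.
Accuracy gives $M_{ii}\geq1/2$ and $\|M_{\cI\cJ}\|\leq\alpha/K$. Also
$\tr M_{\cI\cI}=r\sum_kw_kc_k^2\|F_ru_k\|_2^2\leq r\Omega$, so $\Omega\geq1/2$.
By \eqref{margin},
\[
 \frac1{6\sqrt r}\leq\sum_kw_kc_k^2\,u_k^TYv_k
 =\frac{\langle Y,F_r^{-1}M_{\cI\cJ}F_q^{-1}\rangle}{\sqrt{rq}}
 \leq\frac{2\|M_{\cI\cJ}\|_F}{\sqrt r}\leq\frac{2\alpha}{K}.
\]
Thus $K\leq12\alpha\sqrt r$, a contradiction.
\end{proof}

\begin{theorem}\label{t:lower}
For every spectrum $\lambda$ and every $\alpha\in(0,1]$ there is a least squares
dataset with spectrum $\lambda$ and zero labels on which every batch satisfying
\eqref{angle} with $\gamma=\sqrt{1-\alpha^2}$ has size
\[
 |w|\geq\frac{H(\lambda,\alpha)}{32400}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:scale} it is enough to bound the size of $\alpha$-accurate
batches. By \eqref{counts} and the symmetry between $S$ and $S^{-1}$, we may
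assume $\sum_jh_j\geq H/2$. Monotonicity then gives $\sum_{j>n/2}h_j\geq H/4$.

Put $d_j=\lfloor h_j/900\rfloor$. For $t=0,1,\dots$ define
\[
 \cI_t=\{2^t,\dots,2^{t+1}-1\},\qquad
 \cJ_t=\{j>n/2:\ 2^{t+1}-1\leq d_j<2^{t+2}-1\},
\]
and keep those $t$ for which $\cJ_t$ is nonempty. Since $d_j\leq n/900$, all the
retained sets are disjoint. If $i\in\cI_t$ and $j\in\cJ_t$, then
$i\leq d_j\leq h_j$, so
\[
 \lambda_i\geq\lambda_{h_j}\geq\alpha^2h_j\lambda_j\geq900\,\alpha^2|\cI_t|\,\lambda_j .
\]
Take the block on each pair $(\cI_t,\cJ_t)$, and add the vector $e_l$ for every
unused coordinate $l$. These vectors satisfy $\sum_kz_kz_k^T=I$.
Lemma~\ref{l:block} applies to each block and gives
\[
 |w|\geq\frac12\sum_t2^t|\cJ_t|\geq\frac18\sum_{j>n/2}d_j
 \geq\frac18\Bigl(\frac H{3600}-n\Bigr).
\]
Since also $|w|\geq n$, we obtain $9|w|\geq H/3600$.
\end{proof}

\begin{remark}\label{r:square}
For even $n$, take one block with $r=q=n/2$, eigenvalue $450n$ on $\cI$ and
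eigenvalue $1$ on $\cJ$. This dataset has $n^2/4+1$ samples. By
Lemmas~\ref{l:scale} and~\ref{l:block} with $\alpha=1$, a batch whose gradient
always makes an acute angle with the full gradient must keep more than $n^2/8$
of them.
\end{remark}

\section{Upper bound}\label{s:upper}

We remove samples by repeated partial colouring, following Reis and
Rothvoss~\cite{rr}. Lau, Wang and Zhou~\cite{lwz}, building on Pesenti and
Vladu~\cite{pv}, analyse such colourings under linear constraints through the
second derivative of a potential. We use their approach with the barrier of
\cite{bss}, weighted as in \cite{cnw}. We give each matrix its own barrier
strength, so that the costs of different accuracies add.

\begin{lemma}\label{l:colour}
For $s$ in a finite set, let $a_{s1},\dots,a_{sm}$ be vectors of a common
dimension, which may depend on $s$. Put
\[
 X_s(\xi)=\sum_k\xi_ka_{sk}a_{sk}^T,\qquad W_s=X_s(\one),\qquad
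 \Gamma=\sum_s\|W_s\|\tr W_s ,
\]
and assume $\Gamma>0$. Let $V\subseteq\R^m$ be a subspace of codimension at most
$m/8$. Then some $\xi\in V\cap[-1,1]^m$ has at least $m/4$ coordinates equal to
$-1$ and satisfies $\max_s\|X_s(\xi)\|\leq50\sqrt{\Gamma/m}$.
\end{lemma}

\begin{proof}
Discard those $s$ with $W_s=0$ and restrict the others to the range of $W_s$, so
that $W_s\succ0$. For $\sigma=(s,\pm)$ and $u>\max_s\|X_s(\xi)\|$ define
\[
 D_\sigma=\frac{\|W_s\|}{m}W_s,\qquad
 R_\sigma=\bigl(uI\mp X_s(\xi)\bigr)^{-1},\qquad
 \tau^2=\sum_\sigma\tr D_\sigma=\frac{2\Gamma}m .
\]
Minimize
\[
 \Phi(\xi,u)=u+\sum_\sigma\tr(D_\sigma R_\sigma)-\frac{32\tau}{m}\|\xi\|_2^2
\]
over $\xi\in V\cap[-1,1]^m$ and all such $u$. Since $D_\sigma\succ0$, the function
tends to $+\infty$ when $u-\max_s\|X_s(\xi)\|$ tends to $0$ or to $\infty$,
uniformly in $\xi$. So a minimizer $(\xi,u)$ exists. It satisfies
\[
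 \max_s\|X_s(\xi)\|<u\leq\Phi(0,\tau)+32\tau=34\tau\leq50\sqrt{\Gamma/m}.
\]
The condition $\partial_u\Phi=0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{first}
 \sum_\sigma\tr(R_\sigma D_\sigma R_\sigma)=1,\qquad
 \sum_\sigma\tr(D_\sigma R_\sigma)\leq\tau .
\end{equation}
The second derivative of $\Phi$ in $\xi$ along $\eta$ equals
$2\Psi(\eta)-64\tau\|\eta\|_2^2/m$, where
\[
 \Psi(\eta)=\sum_\sigma\bigl\|R_\sigma^{1/2}X_s(\eta)R_\sigma D_\sigma^{1/2}\bigr\|_F^2
\]
is a positive semidefinite quadratic form. Its diagonal entries satisfy
\[
 \Psi(e_k)=\sum_\sigma(a_{sk}^TR_\sigma D_\sigma R_\sigma a_{sk})(a_{sk}^TR_\sigma a_{sk})
 \leq\Bigl(\sum_\sigma\frac{a_{sk}^TR_\sigma D_\sigma R_\sigma a_{sk}}{\|W_s\|}\Bigr)
     \Bigl(\sum_\sigma\|W_s\|\,a_{sk}^TR_\sigma a_{sk}\Bigr).
\]
By \eqref{first}, the first factor sums over $k$ to at most $1$, and the second
to at most $m\tau$. Hence $\sum_k\sqrt{\Psi(e_k)}\leq\sqrt{m\tau}$, and fewer than
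$m/4$ indices have $\Psi(e_k)>16\tau/m$.

Suppose that at least $m/2$ indices have $|\xi_k|<1$. Then those among them with
$\Psi(e_k)\leq16\tau/m$ form a set $\mathcal F$ with $|\mathcal F|>m/4$. The
subspace $V\cap\R^{\mathcal F}$ has dimension greater than $|\mathcal F|/2$, and
the trace of $\Psi$ on it is at most $16\tau|\mathcal F|/m$. So it contains a unit
vector $\eta$ with $\Psi(\eta)<32\tau/m$. Small moves along $\pm\eta$ are feasible
and the second derivative is negative, which contradicts minimality.

Thus more than $m/2$ coordinates of $\xi$ equal $\pm1$. One of $\xi$ and $-\xi$
has the required properties.
\end{proof}

\begin{lemma}\label{l:sparse}
Let $\sum_{k=1}^mz_kz_k^T=I$ in $\R^n$. Let $\ell_1,\dots,\ell_N$ be linear
functionals on $\R^m$, and let $(P_s,Q_s)$, $s\geq1$, be finitely many pairs of
nonzero diagonal matrices. Put
\[
 \Gamma=n+2\sum_s\bigl(\|P_s\|^2\|Q_s\|_F^2+\|P_s\|_F^2\|Q_s\|^2\bigr).
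\]
Then there is a batch with $|w|\leq\max\{8N,10^6\,\Gamma\}$ such that
$\ell_i(w)=\ell_i(\one)$ for all $i$ and $\|P_sEQ_s\|\leq1$ for all $s$.
\end{lemma}

\begin{proof}
Set $G_0=I$ and
\[
 G_s=\begin{pmatrix}t_sP_s\\ t_s^{-1}Q_s\end{pmatrix},\qquad
 t_s^2=\frac{\|Q_s\|}{\|P_s\|}.
\]
Then $P_sEQ_s$ is a submatrix of $G_sEG_s^T$. Also
$\|G_s\|^2\leq2\|P_s\|\|Q_s\|$, which gives
$\sum_{s\geq0}\|G_s\|^2\|G_s\|_F^2\leq\Gamma$.

Let $b=\max\{8N,10^6\Gamma\}$. Start from $w=\one$, where $E=0$. We maintain the
linear constraints and the bounds $\|G_sEG_s^T\|\leq1$ for all $s\geq0$. The
bound for $s=0$ gives $M\preceq2I$.

While $|w|>b$, apply Lemma~\ref{l:colour} on the support of $w$, with
$a_{sk}=\sqrt{w_k}\,G_sz_k$ and with $V$ defined by the equations
$\ell_i\bigl((w_k\xi_k)_k\bigr)=0$. Here $W_s=G_sMG_s^T$, so
$\sum_s\|W_s\|\tr W_s\leq4\Gamma$. Replace $w_k$ by $w_k(1+\xi_k)$. The weights
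stay nonnegative and the constraints are preserved. Each $G_sEG_s^T$ changes by
at most $100\sqrt{\Gamma/|w|}$ in norm, where $|w|$ is the size before the
update, and the size falls to at most $3|w|/4$.

The sizes at which updates occur exceed $b$ and decrease geometrically. So at
every stage the accumulated change is at most
\[
 100\sqrt{\Gamma/b}\,\sum_{t\geq0}(3/4)^{t/2}<750\sqrt{\Gamma/b}<1 .
\]
The bounds are therefore maintained until the process stops.
\end{proof}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ with the following property. For every
$\alpha\in(0,1]$, every least squares dataset \eqref{ls} with spectrum $\lambda$
and arbitrary labels has a batch of size at most $C\,H(\lambda,\alpha)$ with
\[
 (\forall\theta):\quad
 \|\tg f(\theta)-\nabla f(\theta)\|_2\leq0.95\,\alpha\,\|\nabla f(\theta)\|_2 .
\]
In particular, this batch satisfies \eqref{rel}, and \eqref{angle} with
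$\gamma=\sqrt{1-\alpha^2}$.
\end{theorem}

\begin{proof}
\emph{Exact constraints.} We require $\tg f(\theta^*)=0$, and $E_{ij}=0$ for
$(i,j)\in Z$. These are at most $n+H\leq2H$ linear equations on $w$, and
$w=\one$ solves them. By \eqref{linear} it remains to bound
$\|S^{1/2}ES^{-1/2}\|$.

\emph{Dyadic classes.} Consider the nonempty sets
$\mathcal C_s=\{i:2^s\leq\lambda_i<2^{s+1}\}$, $s\in\mathbb Z$, with coordinate
projections $\Pi_s$. Call $(s,t)$ \emph{free} if
$\mathcal C_s\times\mathcal C_t\not\subseteq Z$. For all other pairs
$\Pi_sE\Pi_t=0$. We claim that a free pair satisfies
\begin{equation}\label{free}
 2^{s-t}\leq8\alpha^2h_j\quad(j\in\mathcal C_t),\qquad
 2^{s-t}\leq8\alpha^2h_i'\quad(i\in\mathcal C_s).
\end{equation}
Choose $(i_0,j_0)\in(\mathcal C_s\times\mathcal C_t)\setminus Z$ and put
$\rho=\lambda_{i_0}/(\alpha^2\lambda_{j_0})$. Then
\[
 \frac{2^{s-t}}{2\alpha^2}<\rho<\min\{i_0,\,n+1-j_0\}.
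\]
If $j\in\mathcal C_t$ and $i\leq\rho/2$, then
$\lambda_i\geq\lambda_{i_0}=\alpha^2\rho\lambda_{j_0}\geq\alpha^2i\lambda_j$.
Hence $h_j\geq\max\{1,\lfloor\rho/2\rfloor\}\geq\rho/4$. If $i\in\mathcal C_s$ and
$n+1-j\leq\rho/2$, then $j\geq j_0$ and
$\lambda_i\geq\lambda_{i_0}/2\geq\alpha^2(n+1-j)\lambda_j$. Hence
$h_i'\geq\rho/4$ as well, and \eqref{free} follows.

Call a free pair \emph{wide} if $|\mathcal C_s|\leq|\mathcal C_t|$, and
\emph{tall} otherwise. Rounding the eigenvalues down to powers of two gives
\begin{equation}\label{split}
 \|S^{1/2}ES^{-1/2}\|\leq\sqrt2\,(\|U\|+\|U'\|),
\end{equation}
where $U$ and $U'$ are the sums of $2^{(s-t)/2}\Pi_sE\Pi_t$ over the wide and
the tall pairs, respectively.

\emph{Wide pairs.} In this paragraph sums and maxima run over wide pairs only.
Put $\omega_t=\max_s2^{s-t}$ and $\beta_{st}=2^{s-t}/\omega_t$. For fixed $t$,
the $\beta_{st}$ are distinct members of $\{1,\frac12,\frac14,\dots\}$, so
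$\sum_s\beta_{st}^{1/2}<4$. Define
\[
 Q_s=\sum_t\omega_t^{1/2}\beta_{st}^{1/4}\Pi_t,\qquad
 T_s=\sum_t\beta_{st}^{1/4}\Pi_t .
\]
Then $U=\sum_s\Pi_sEQ_sT_s$ and $\sum_sT_s^2\preceq4I$. The $\Pi_s$ have
orthogonal ranges, so $\|Uv\|_2^2=\sum_s\|\Pi_sEQ_sT_sv\|_2^2$, and
\begin{equation}\label{stack}
 \|U\|\leq2\max_s\|\Pi_sEQ_s\| .
\end{equation}
Since the pairs are wide, the largest entry of $Q_s$ occurs at least
$|\mathcal C_s|$ times. Thus $\|\Pi_s\|_F^2\|Q_s\|^2\leq\|Q_s\|_F^2$. By
\eqref{free} and \eqref{counts},
\begin{equation}\label{cost}
 \sum_s\bigl(\|\Pi_s\|^2\|Q_s\|_F^2+\|\Pi_s\|_F^2\|Q_s\|^2\bigr)
 \leq8\sum_t|\mathcal C_t|\,\omega_t
 \leq64\alpha^2\sum_jh_j\leq64\alpha^2H .
\end{equation}

\emph{Tall pairs.} Apply the same argument to
$U'^T=\sum2^{(s-t)/2}\Pi_tE\Pi_s$, with $\omega_s'=\max_t2^{s-t}$ over tall pairs
and the second inequality in \eqref{free}. It gives diagonal matrices $Q_t'$ with
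$\|U'\|\leq2\max_t\|\Pi_tEQ_t'\|$, and the pairs $(\Pi_t,Q_t')$ obey the bound
$64\alpha^2H$ of \eqref{cost}.

Now use Lemma~\ref{l:sparse} with the exact constraints and with all the pairs
$(\Pi_s,6Q_s/\alpha)$ and $(\Pi_t,6Q_t'/\alpha)$. We have
$\Gamma\leq n+2\cdot36\cdot128\,H\leq10^4H$, so $|w|\leq CH$. By \eqref{stack}
and its analogue, $\|U\|,\|U'\|\leq\alpha/3$. Then \eqref{split} bounds the
relative error by $2\sqrt2\,\alpha/3<0.95\,\alpha$.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} together prove \eqref{main}.

\begin{remark}
Theorem~\ref{t:upper} is an existence statement, and we claim no running time.
Particular datasets can be much easier than the worst case. If every $x_k$ is a
multiple of a coordinate vector and the labels are zero, $n$ samples suffice.
\end{remark}

\section{Limits of sufficient conditions for datasets}\label{s:data}

\subsection{Logistic regression}

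For labels $y_k\in\{0,1\}$ put $a_k=(2y_k-1)x_k$ and
$f_k(\theta)=\ln(1+e^{-\langle a_k,\theta\rangle})$. The features consistency
condition of \cite{vasin} reads
\begin{equation}\label{cons}
 (\forall j,k):\quad\langle a_j,a_k\rangle\geq\Upsilon\|a_j\|_2\|a_k\|_2 .
\end{equation}
For $\Upsilon>0$, Theorems~7.1 and~7.2 of \cite{vasin} give \eqref{angle} with
$\gamma=\Upsilon$, for a single sample and for batches. One might expect a large,
well chosen batch to guarantee a better cosine. The next theorem rules this out.
Its use of points in convex position follows the lower bounds for approximating
the logistic loss in \cite{mssw}.

\begin{theorem}\label{t:logistic}
Let $-1<\Upsilon<\gamma<1$ and $m\geq2$. There is a dataset of $m$ points in
$\R^3$ satisfying \eqref{cons} such that, for every batch with $1\leq|w|<m$, the
cosine between $\tg f(\theta)$ and $\nabla f(\theta)$ is less than $\gamma$ at some
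$\theta\in\R^3$.
\end{theorem}

\begin{proof}
Choose $c>0$ with $\Upsilon<(1-c^2)/(1+c^2)<\gamma$, and let
\[
 a_k=\bigl(1+\varepsilon k^2,\ \varepsilon k,\ (-1)^kc\bigr),\qquad k=1,\dots,m.
\]
As $\varepsilon\to0$, the convex hulls of the even and of the odd points shrink to
$(1,0,c)$ and $(1,0,-c)$. Fix $0<\varepsilon<1/(m^2+1)$ so small that
\eqref{cons} holds and that any two vectors from different hulls have cosine less
than $\gamma$.

Let $w_l=0$. For $s\in\{\frac14,\frac34\}$ put
$v=(1,-2l,(-1)^l\varepsilon s/c)$. The margins are
\[
 \langle a_k,v\rangle=1-\varepsilon l^2+\varepsilon\bigl((k-l)^2+(-1)^{k-l}s\bigr)>0 .
\]
In the full dataset, the smallest margin is attained only in the parity class of
$l$ if $2s<1$, and only in the other class if $2s>1$.

Let $d_0$ and $d_1$ be the distances from $l$ to the nearest selected index of the
same and of the opposite parity, with value $\infty$ if there is none. At least
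one of them is finite. In the batch, the same statement about the smallest margin
holds with the threshold $1$ replaced by $d_1^2-d_0^2$. Since $d_0\geq2$ and two
positive squares never differ by $1$, this threshold is at most $0$ or at least
$2$. Take $s=\frac14$ in the first case and $s=\frac34$ in the second. Then the
dataset and the batch attain their smallest margins in different classes.

Finally, $-\nabla f_k(tv)=a_k/(1+e^{t\langle a_k,v\rangle})$. As $t\to\infty$, the
samples with the smallest margin dominate each sum. So the directions of
$-\nabla f(tv)$ and $-\tg f(tv)$ converge to those of vectors in different hulls,
and their cosine is less than $\gamma$ for large $t$.
\end{proof}

\begin{remark}
Taking $\gamma=0$ shows that the threshold $\Upsilon=0$ is sharp. For
$\Upsilon>0$ one sample gives an acute angle, while for any $\Upsilon<0$ all $m$
samples may be needed. The proof uses parameters of large norm and makes no claim
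about bounded or regularized problems.
\end{remark}

\subsection{Linear inverse problem}

Theorem~7.3 of \cite{vasin} considers a square invertible system $X\theta=y$ whose
rows satisfy
\begin{equation}\label{rows}
 (\forall j,k):\quad\langle x_j,x_k\rangle\geq\Upsilon\|x_j\|_2\|x_k\|_2,
 \qquad\Upsilon>0 .
\end{equation}
It asserts the angle condition for a single sample. Its proof overlooks that two
residuals can have opposite signs, and in fact the hypothesis forces the
conclusion to fail.

\begin{theorem}\label{t:rows}
Let $0<\Upsilon<1$.
\begin{enumerate}
\item[(a)] If $X$ is square and invertible and satisfies \eqref{rows}, then every
batch with $1\leq|w|<m$ has $\langle\tg f(\theta),\nabla f(\theta)\rangle<0$ at
some $\theta$.
\item[(b)] For every even $n$ there is a least squares dataset in $\R^{n+1}$ with
$S\succ0$ and zero labels that satisfies \eqref{rows}, and on which every batch
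satisfying \eqref{angle}, even with $\gamma=0$, has size greater than $n^2/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $w_k>0$ and $w_l=0$. For $t>0$ choose $\theta$ with
$X\theta-y=e_k-te_l$. Then
\[
 m^2\langle\tg f(\theta),\nabla f(\theta)\rangle
 =w_k\bigl(\|x_k\|_2^2-t\langle x_k,x_l\rangle\bigr),
\]
which is negative for large $t$.

(b) Replace each row $x_k$ of the dataset in Remark~\ref{r:square} by the two rows
$(c\|x_k\|_2,\pm x_k)$. All pairwise cosines are at least $(c^2-1)/(c^2+1)$, so
\eqref{rows} holds for large $c$. The new Hessian is
$\operatorname{diag}(c^2\tr S,S)$. At a point $(0,\theta)$ the new full gradient
is $(0,\nabla f(\theta))$. The last $n$ coordinates of the gradient of a batch
$(w_k^+,w_k^-)_k$ form the old batch gradient with weights $(w_k^++w_k^-)/2$. The
inner products are therefore the same, and Remark~\ref{r:square} applies.
\end{proof}

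\section{Examples of spectra}\label{s:examples}

\subsection{Bounded condition number}

Let $n\geq2$ and $\lambda_1/\lambda_n\leq\kappa$. Every pair in $Z$ has
$\min\{i,n+1-j\}\leq\kappa/\alpha^2$, so $H\leq\min\{n^2,2n\kappa/\alpha^2\}$. If
$\lceil n/2\rceil$ eigenvalues equal $\kappa$ and the others equal $1$, then
$H\geq\lfloor n/2\rfloor\min\{\lceil n/2\rceil,\lfloor\kappa/\alpha^2\rfloor\}$.
By \eqref{main},
\[
 \max_{\lambda_1/\lambda_n\leq\kappa}B(\lambda,\alpha)
 \asymp\min\{n^2,\ n\kappa/\alpha^2\}.
\]
The factor $\kappa$ is therefore unavoidable until the size reaches order $n^2$.
This remains true at $\alpha=1$, where only an acute angle is required.

\subsection{Power laws}

Let $\lambda_i=i^{-p}$ with $p\geq0$, and put $\rho=(n^p/\alpha^2)^{1/(p+1)}\geq1$.
If $(i,j)\in Z$ and $l=\min\{i,n+1-j\}$, then
$\alpha^2l\leq(j/i)^p\leq(n/l)^p$. Hence $l\leq\rho$ and $H\leq2n\rho$. For
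$j>n/2$,
\[
 h_j=\min\bigl\{n,\ \lfloor(j^p/\alpha^2)^{1/(p+1)}\rfloor\bigr\}\geq\min\{n,\rho/4\}.
\]
By \eqref{counts} and \eqref{main}, with constants independent of $p$,
\[
 B(\lambda,\alpha)\asymp
 \min\Bigl\{n^2,\ n^{\frac{2p+1}{p+1}}\alpha^{-\frac2{p+1}}\Bigr\}.
\]
At $p=0$ this recovers the order $n/\alpha^2$ of \cite{bss}, capped at $n^2$. For
fixed $\alpha$ and any fixed $p>0$, the exponent of $n$ is strictly larger than
$1$ and strictly smaller than the exponent $\min\{2,1+p\}$ of the earlier upper
bounds.

\begin{thebibliography}{99}

\bibitem{ap} E.~Asplund and V.~Pt\'ak, \emph{A minimax inequality for operators
and a related numerical range}, Acta Math. 126 (1971).

\bibitem{bss} J.~Batson, D.~A.~Spielman, and N.~Srivastava, \emph{Twice-Ramanujan
sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem{cnw} M.~B.~Cohen, J.~Nelson, and D.~P.~Woodruff, \emph{Optimal approximate
matrix product in terms of stable rank}, ICALP, 2016.

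\bibitem{gus} K.~Gustafson, \emph{Antieigenvalue Analysis}, World Scientific, 2012.

\bibitem{lwz} L.~C.~Lau, R.~Wang, and H.~Zhou, \emph{Spectral sparsification by
deterministic discrepancy walk}, SOSA, 2025.

\bibitem{mjf} A.~Maalouf, I.~Jubran, and D.~Feldman, \emph{Fast and accurate
least-mean-squares solvers}, NeurIPS, 2019.

\bibitem{craig} B.~Mirzasoleiman, J.~Bilmes, and J.~Leskovec, \emph{Coresets for
data-efficient training of machine learning models}, ICML, 2020.

\bibitem{mssw} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P.~Woodruff,
\emph{On coresets for logistic regression}, NeurIPS, 2018.

\bibitem{pv} L.~Pesenti and A.~Vladu, \emph{Discrepancy minimization via
regularization}, SODA, 2023.

\bibitem{rr} V.~Reis and T.~Rothvoss, \emph{Linear size sparsifier and the geometry
of the operator norm ball}, SODA, 2020.

\bibitem{st} N.~Srivastava and L.~Trevisan, \emph{An Alon--Boppana type bound for
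weighted graphs and lowerbounds for spectral sparsification}, SODA, 2018.

\bibitem{vasin} A.~Vasin, \emph{Gradient directions and relative inexactness in
optimization and machine learning}, arXiv:2407.00667 (2024).

\bibitem{potential} A.~Vasin and A.~Gasnikov, \emph{Applying potential theory to
lower bounds for gradient methods with a relative error oracle},
arXiv:2611.38643 (2026).

\bibitem{minmax} A.~Vasin, V.~Krivchenko, D.~Kovalev, et al., \emph{On solving
minimization and min-max problems by first-order methods with relative error in
gradients}, arXiv:2503.06628 (2025).

\bibitem{vg} P.~Vernimmen and F.~Glineur, \emph{Worst-case convergence analysis of
relatively inexact gradient descent on smooth convex functions},
arXiv:2506.17145 (2025).

\bibitem{zhang} G.~Zhang, \emph{Exact risk ratios for weighted data selection in
linear regression}, arXiv:2608.28007 (2026).

\end{thebibliography}

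\end{document}
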